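# The Price of Decomposition in Constructive Preference Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Part-wise preference elicitation spares the user from inspecting a large configuration by asking her to improve one part at a time. We ask how large the parts must be before her answers determine a nearly optimal complete configuration. In the worst case, they must cover almost all of it. We construct problems with $n$ basic parts, each involved in a bounded number of features, on which the best regret attainable with parts of size $r$ is $\Theta(n-r)$, for every $r$. The lower bound holds for every learner and any number of queries, with a user who always answers optimally. It needs no hard constraints, and pairwise features suffice. The construction uses high-dimensional expanders. Ordinary expansion is not the obstacle: for Boolean problems whose factor graph has no short cycles, the worst-case regret is $\Theta(n/r)$, even though local optima can have linear regret.

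## Introduction

In constructive preference elicitation, a recommender assembles a configuration, such as a schedule or a floor plan, for a user whose utility it must learn (Teso, Passerini, and Viappiani 2016). In Coactive Learning, the user helps by improving the configurations she is shown (Shivaswamy and Joachims 2015). Since large configurations are hard to inspect, Dragone et al. (2018) proposed to have her improve one *part* while the rest is held fixed. Their algorithm, PCL, aims at configurations that no change to a single part can improve. They observe that global optimality is difficult to analyze, and leave the choice of parts to the system designer.

A designer who is dissatisfied with local optima has two obvious remedies. One is to use larger parts, say floors in place of rooms. The other is to fit a utility to all the feedback and optimize it globally. The combination looks powerful when each feature involves only a few rooms. Every feature can then be placed inside a part, together with all the features it interacts with, and probed in every context. How fast does the loss disappear as the parts grow?

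We study the least regret $R(r)$ that a learner can guarantee when the user edits at most $r$ of the $n$ basic parts at a time. We prove two results for problems of bounded degree.

(i) There are problems with $R(r)=\Theta(n-r)$ for all $r$. Even if the user optimizes 99% of the configuration, for every choice of that 99% and in every context, the regret has the same order as with no interaction at all.

(ii) If the basic parts are Boolean and the factor graph has no cycle of length at most $2r+2$, then $R(r)=O(n/r)$, and this rate is tight.

The idea behind (i) is to let two furnishing styles compete for a hotel. Each style, considered alone, is best applied to every room. Yet once enough rooms are fixed, in any way whatsoever, the two styles never claim the same free room. The user is therefore never forced to reveal which one she values more.

After reviewing related work, we describe the model and the construction in the Method section and prove our bounds in the Analysis section. Three worked examples and some open questions follow. The remaining proofs are in the Supplementary Material.

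## Related Work

The guarantees of Coactive Learning, and the faster rates obtained by cutting-plane methods (Gollapudi et al. 2021), measure regret against the set over which the user optimizes. Applied to parts, they control only the conditional regret. Goetschalckx, Fern, and Tadepalli (2014) also work with local optima. Methods for generalized additive utilities combine local queries with calibration queries on complete outcomes (Braziunas and Boutilier 2005), and comparisons of complete outcomes suffice for exact optimization (Cohen-Addad et al. 2025). Our lower bound shows that improvements of even very large parts cannot replace such queries.

Work on distributed constraint optimization bounds the quality of solutions that no small group of variables can improve (Pearce and Tambe 2007; Vinyals et al. 2011). A bad local optimum does not by itself defeat a learner, who may probe other contexts. Our second result shows that the difference can be large.

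Objectives that induce the same single-variable behavior have been studied as best-response equivalent games (Morris and Ui 2004) and as sign-equivalent constraint problems (Kaznatcheev, Cohen, and Jeavons 2020). We need equivalence for all groups of up to $r$ variables. We know of no earlier bounded-degree example in which such an equivalence, with $r$ linear in $n$, coexists with linear regret.

Our proofs borrow several ideas. In coordination games with more than two players, the potential maximizer need not be a best response to an even split (see Kim 1996). We transfer this effect to the complexes of Kaufman and Oppenheim (2019), following the use of high-dimensional expanders as sparse models of the complete hypergraph (Dinur and Kaufman 2017). Our upper bound is inspired by the optimal transition paths of Hofbauer and Sorger (1999), and by the duality between potentials and switching orders in Oyama and Takahashi (2020).

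## Method

**Setting.** We follow the notation of Dragone et al. (2018). There are $n$ *basic parts* $p\in\mathcal P$, each with a finite domain $\mathcal X_p$. The set of configurations is $\mathcal X=\prod_p\mathcal X_p$, so there are no hard constraints. A *problem* consists of $\mathcal X$ and a known feature map $\boldsymbol\phi:\mathcal X\to[0,1]^m$. Its *arity* is the largest number of basic parts on which one feature depends. Its *degree* is the largest number of features that depend on one basic part.

A utility is *admissible* if $u(x)=\langle\boldsymbol w,\boldsymbol\phi(x)\rangle$ with $\|\boldsymbol w\|_\infty\le1$. Its regret is
$$\mathrm{REG}_u(x)=\max_y u(y)-u(x).$$
In a problem of degree $\Delta$, changing one basic part changes $u$ by at most $\Delta$. Hence every configuration has regret at most $\Delta n$.

**Interacting through parts.** A *part* is a set $P\subseteq\mathcal P$, and we write $x=x_P\circ x_{\overline P}$. The conditional regret is
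$$\mathrm{CREG}_P(x)=\max_{y_P}u(y_P\circ x_{\overline P})-u(x).$$
When it is zero, $x_P$ is *conditionally optimal* in the *context* $x_{\overline P}$.

In each round the learner chooses any configuration $x$ and any part $P$ with $|P|\le r$. If $x_P$ is conditionally optimal, the user returns it unchanged. Otherwise she returns a replacement that gains at least $\alpha\,\mathrm{CREG}_P(x)$, where $\alpha\in(0,1]$ is fixed. After finitely many rounds the learner recommends a configuration. This protocol includes PCL run on any decomposition into parts of size at most $r$.

**The price of decomposition.** For a given problem, $R(r)$ is the infimum over randomized learners of the worst-case expected regret of the recommendation. The worst case ranges over admissible utilities and permitted answers. Neither the number of rounds nor the computation is limited.

Two utilities are *$r$-equivalent* if they have the same conditional optima on every part of size at most $r$, in every context.

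**Expanding triangles.** We use one external result (Kaufman and Oppenheim 2019, Theorem 1.4).

> For every $d\ge2$ and $\lambda>0$ there are a constant $Q$ and arbitrarily large finite pure $d$-dimensional simplicial complexes with the following properties. Every vertex lies in exactly $Q$ faces of dimension $d$. The random walks on the graph of the complex, and on the graph of the link of each vertex, have second largest eigenvalue at most $\lambda$.

Here each edge is weighted by the number of top-dimensional faces containing it.

Fix $d=50$ and $\lambda=1/50$. Take such a complex, with vertex set $V$ and $N=|V|$. Draw a top-dimensional face uniformly, and then three distinct vertices $i,j,l$ uniformly from it. Write $\tau=\{i,j,l\}$, and let $\mathbb E$ denote expectation over this draw. The triple is exchangeable and $i$ is uniform on $V$. Each vertex lies in a bounded number of triangles, and each triangle has probability at most $3/N$.

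For $f:V\to\mathbb R$, let $\mathbb Ef=\mathbb E[f_i]$, $\|f\|^2=\mathbb E[f_i^2]$ and $(Wf)_i=\mathbb E[f_j\mid i]$. Then
$$\|Wf-\mathbb Ef\|\le\lambda\,\|f-\mathbb Ef\|,\tag{1}$$
$$\mathbb E[f_jf_l\mid i]\le(1-\lambda)(Wf)_i^2+\lambda\,(W(f^2))_i .\tag{2}$$
Inequality (2) is the eigenvalue bound in the link of $i$. For (1) we also need the eigenvalues of $W$ to be at least $-1/50$. This holds because the expected square of the sum of $f$ over a random top-dimensional face is $51\,\mathbb E[f_i^2]+51\cdot50\,\mathbb E[f_if_j]\ge0$.

**The two-style problem.** The vertices are rooms, and each room is a basic part. A room is plain or has one of two styles, so $x\in\{0,1,2\}^V$. Let $S_h(x)=\{i:x_i=h\}$ for $h=1,2$. Given $\delta\in(0,1]$, the *score* of a set $S\subseteq V$ is
$$U(S)=\delta|S|-N\,\mathbb E\big[c(|\tau\cap S|)\big],$$
where
$$c(0)=0,\qquad c(1)=74,\qquad c(2)=76,\qquad c(3)=0 .$$
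A style thus earns a bonus for each room, and pays for each triangle that it covers only in part. A user has two positive weights $\theta=(\theta_1,\theta_2)$ and utility
$$u_\theta(x)=\theta_1U(S_1(x))+\theta_2U(S_2(x)).\tag{3}$$

To see why $c(1)$ and $c(2)$ differ, imagine that $i,j,l$ were independent. Suppose a fraction $t<1/2$ of the rooms is fixed inside $S$ and an equal fraction is fixed outside. Taking all the free rooms rather than none would change the score by
$$N(1-2t)\big(\delta-6t(1-t)\big).$$
This is positive when nothing is fixed, and negative once $6t(1-t)>\delta$. A style would then need a majority of the fixed rooms in order to spread, and two styles cannot both have one. The analysis establishes the needed conclusion in bounded degree, for arbitrary parts and contexts.

## Analysis

We first relate $R(r)$ to equivalence of utilities.

**Lemma 1.** *Consider a problem of degree at most $\Delta$.*

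*(i) If $u$ and $v$ are admissible and $r$-equivalent, then $R(r)\ge\frac12\min_x\big(\mathrm{REG}_u(x)+\mathrm{REG}_v(x)\big)$.*

*(ii) If, for all such pairs, every maximizer $x$ of $v$ has $\mathrm{REG}_u(x)\le L$, then $R(r)\le L$.*

*(iii) $R(r)\le\Delta(n-r)$.*

*Proof.* (i) Let both users answer a suboptimal proposal with the lexicographically first conditional optimum. This is permitted for every $\alpha$. Their answers always coincide, so the recommendation has the same distribution for both. One of the two expected regrets is at least their average.

(ii) The learner asks all the finitely many queries. The user leaves $x_P$ unchanged exactly when it is conditionally optimal, so the learner discovers all conditional optima. It then recommends a maximizer of any admissible $v$ with those conditional optima.

(iii) Let $x$ maximize $v$, let $y$ maximize $u$, and take any $P$ of size $r$. Then $x_P$ is conditionally optimal for $v$, hence for $u$. So $u(x)\ge u(y_P\circ x_{\overline P})\ge u(y)-\Delta(n-r)$, and (ii) applies. ∎

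Say that $S$ is *stable on* $A\subseteq S$ if $U(S\setminus B)\le U(S)$ for all $B\subseteq A$. The next lemma is the core of the lower bound: two styles contest either no room or nearly all rooms.

**Lemma 2.** *If $S$ and $S'$ are both stable on $A=S\cap S'$, and $A\neq\varnothing$, then $|V\setminus A|<3\delta N$.*

*Proof.* Let $s_i=1$ on $S$ and $s_i=-1$ elsewhere. Checking the four values of $|\tau\cap S|$ gives
$$-\tfrac49\,c(|\tau\cap S|)=\tfrac{25}3(s_is_j+s_js_l+s_is_l)+\tfrac13s_is_js_l-\tfrac19(s_i+s_j+s_l)-25 .$$
Put $\varepsilon=2\delta/9$. Up to an additive constant, $U(S)$ therefore equals $\frac94N\,H(s)$, where
$$H(z)=\mathbb E\big[25z_iz_j+\tfrac13z_iz_jz_l-(\tfrac13-\varepsilon)z_i\big].$$
The polynomial $H$ is multilinear, and $N\,\partial H/\partial z_i$ equals
$$g_i(z)=50\,(Wz)_i+\mathbb E[z_jz_l\mid i]-\tfrac13+\varepsilon .$$

Let $y$ equal $s$ outside $A$ and $0$ on $A$, so that $s=y+\mathbf 1_A$. Define $y'$ likewise from $S'$. Put
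$$\rho=|A|/N,\qquad a=W\mathbf 1_A,\qquad b=Wy,\qquad b'=Wy'.$$
Then $0\le a\le1$ and $|b|\le1$. No room outside $A$ belongs to both sets, so $y+y'\le0$, and hence $b+b'\le0$. Exchanging $S$ and $S'$ if necessary, we may assume
$$\mathbb E[\mathbf 1_Ab]\le0.\tag{4}$$
From (1) we also have
$$\mathbb E[\mathbf 1_Aa]\le\rho^2+\lambda\rho(1-\rho).\tag{5}$$

*Removing one room.* For $i\in A$, stability gives $g_i(s)\ge0$. Since $\mathbb E[s_js_l\mid i]\le1$ and $\varepsilon\le1/3$, this implies $a_i+b_i\ge-1/50=-\lambda$. Likewise $a_i+b'_i\ge-\lambda$. Using $b_i\le-b_i'$, we obtain
$$|b_i|\le a_i+\lambda\qquad\text{for all }i\in A.\tag{6}$$

*Removing all of $A$.* Let $z^t=y+t\mathbf 1_A$ for $t\in[-1,1]$. Stability gives
$$0\le H(z^1)-H(z^{-1})=\int_{-1}^1\mathbb E\big[\mathbf 1_A\,g(z^t)\big]\,dt .$$
We have $Wz^t=b+ta$ and $W((z^t)^2)=1-a+t^2a$. By (2), the average of $g_i(z^t)$ over $t\in[-1,1]$ is at most
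$$50b_i+(1-\lambda)\Big(b_i^2+\frac{a_i^2}3\Big)+\lambda\Big(1-\frac{2a_i}3\Big)-\frac13+\varepsilon .$$
Since $a_i^2\le a_i$, this is at most
$$50b_i+b_i^2-\frac{1-3\lambda}3(1-a_i)+\varepsilon .$$
By (5), $\mathbb E[\mathbf 1_A(1-a)]\ge(1-\lambda)\rho(1-\rho)$. As $(1-3\lambda)(1-\lambda)/3>0.3$, we conclude that
$$0.3\,\rho(1-\rho)\le\Gamma+\varepsilon\rho,\qquad\text{where }\Gamma=\mathbb E\big[\mathbf 1_A(50b+b^2)\big].\tag{7}$$

*Bounding $\Gamma$.* If $\rho\le0.1$, then (4), (6) and (5) give
$$\Gamma\le\mathbb E[\mathbf 1_A|b|]\le\rho(\rho+2\lambda)\le0.14\,\rho\le0.2\,\rho(1-\rho).$$
If $\rho>0.1$, let $\bar b$ be the mean of $b$ on $A$, and write
$$\Gamma=\rho(50\bar b+\bar b^2)+\mathbb E\big[\mathbf 1_A(b-\bar b)^2\big].$$
The first term is nonpositive, because $\bar b\in[-1,0]$ by (4). The second can only increase if $\bar b$ is replaced by another constant. So (1) gives
$$\Gamma\le\|Wy-\mathbb Ey\|^2\le\lambda^2\|y\|^2=\lambda^2(1-\rho)\le0.2\,\rho(1-\rho).$$

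In both cases (7) yields $1-\rho\le10\varepsilon<3\delta$. ∎

It follows that the user's weights have no effect on her conditional optima.

**Lemma 3.** *If $r\le(1-3\delta)N$, then all the utilities $u_\theta$ with $\theta_1,\theta_2>0$ are $r$-equivalent.*

*Proof.* Fix $x$ and a part $P$ with $|P|\le r$. For $h=1,2$, let $\mathcal M_h$ be the family of maximizers of $U$ among the sets that agree with $S_h(x)$ outside $P$.

Take $S\in\mathcal M_1$ and $S'\in\mathcal M_2$. A fixed room has at most one style, so $A=S\cap S'$ lies in $P$. Both sets are therefore stable on $A$. Also $|V\setminus A|\ge N-r\ge3\delta N$, so Lemma 2 forces $A=\varnothing$.

Every pair in $\mathcal M_1\times\mathcal M_2$ thus describes a configuration, and that configuration maximizes both terms of (3) in the given context. Since both weights are positive, these pairs are exactly the conditional optima. They do not depend on $\theta$. ∎

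We can now show that the elementary bound of Lemma 1(iii) has the right order.

**Theorem 1.** *There are absolute constants $\gamma>0$, $\Delta$ and $q$ with the following property. Each class below contains problems of degree at most $\Delta$, with arbitrarily large $n$, such that*
$$\gamma\,(n-r)\le R(r)\le\Delta\,(n-r)\qquad\text{for all }1\le r\le n\text{ and all }\alpha\in(0,1].$$

*(a) Problems of arity 3 with three values per basic part.*

*(b) Problems of arity 2 with at most $q$ values per basic part.*

*(c) Problems of arity at most 6 with Boolean basic parts.*

*For each $r$, the lower bound holds even if the user is known to have one of two given utilities and to answer optimally.*

*Proof.* The upper bound is Lemma 1(iii), which also settles $r=n$. We prove (a) here. The encodings that give (b) and (c) are in the Supplementary Material.

Take the two-style problem, so that $n=N$. Its features are the indicators of $x_i=h$ and of $|\tau\cap S_h(x)|=t$, for all rooms $i$, triangles $\tau$ and $h,t\in\{1,2\}$. They have arity 3 and bounded degree, and do not depend on $r$.

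Given $r<n$, set $\delta=(n-r)/(3n)$. By Lemma 3, $u=u_{(2,1)}$ and $v=u_{(1,2)}$ are $r$-equivalent. We have $U(S)\le\delta|S|$, with equality for $S=\varnothing$ and $S=V$. So both utilities have maximum $2\delta N$, while every configuration satisfies
$$u(x)+v(x)=3U(S_1(x))+3U(S_2(x))\le3\delta N .$$
Hence
$$\mathrm{REG}_u(x)+\mathrm{REG}_v(x)\ge\delta N\qquad\text{for all }x.\tag{8}$$
Each triangle has probability at most $3/N$, so all feature weights are bounded by an absolute constant. Dividing by that constant makes $u$ and $v$ admissible. Since $\delta N=(n-r)/3$, Lemma 1(i) completes the proof. ∎

The two users produce identical transcripts, so (8) applies to every configuration shown during the interaction. The average regret over $T$ rounds therefore obeys the same lower bound for every $T$.

The construction relies on (2), which requires the triangles around a room to overlap heavily. We next show that, for Boolean problems, short cycles are indispensable. A *factor* is a set of basic parts, and we choose a family of factors so that each feature depends only on the members of one of them. The *factor graph* joins each factor to its members.

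**Theorem 2.** *Consider a problem of degree at most $\Delta$, with Boolean basic parts and factors of size at most $k$. If its factor graph has no cycle of length at most $2r+2$, then*
$$R(r)\le\frac{k\Delta n}{r}.$$

The proof is in the Supplementary Material. It compares the optimum of a fitted utility with the true optimum. Their utility difference is rewritten as a sum over a forest, which is cut into pieces of size at most $r$. In the absence of short cycles, each piece corresponds to a query that the user can answer.

## Worked Examples

We illustrate the bounds on three problems of increasing difficulty. All claims are analytical.

**Chains.** Let $r<n$. Arrange Boolean basic parts into $\lfloor n/(r+1)\rfloor$ paths with $r+1$ vertices each, giving zero weight to any left over. An edge earns 1 if its endpoints agree. Setting the first vertex of a path to 1 earns $1/2$ for one user and $-1/2$ for the other.

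A part of size at most $r$ leaves some vertex of each path fixed. Both users copy the value of the first fixed vertex onto all vertices before it, since any other choice loses at least 1 and gains at most $1/2$. On the rest of the path their objectives coincide. The users are therefore $r$-equivalent.

On each path their optimal utilities are $r+1/2$ and $r$, while the sum of their utilities is at most $2r$. Lemma 1(i) gives $R(r)\ge\frac14\lfloor n/(r+1)\rfloor$. So the rate $n/r$ in Theorem 2 is tight.

**Cubic networks.** Take a 3-regular graph of girth greater than $r+1$. Award 1 for each agreeing edge and 1 for each vertex set to 1. A nonempty set $A$ of at most $r$ vertices induces a forest, so at least $|A|+2$ edges leave it. The all-zero configuration is thus conditionally optimal on every part of size at most $r$, and has regret $n$. Nevertheless, Theorem 2 gives $R(r)\le8n/r$, however well the graph expands. Here the feedback contains much more information than local search uses.

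**Hotel planning.** Allow $K$ styles in (3). Lemma 3 remains valid, since its disjointness argument applies to each pair of styles. Give weight 1 to a uniformly random style, and a small weight $\eta>0$ to the others. The plain hotel has utility 0 and the best hotel has utility $\delta N$. With parts of size at most $(1-3\delta)N$, the recommendation is independent of the preferred style, so its expected utility is at most $(1/K+\eta)\,\delta N$. Decomposition can thus forfeit an arbitrarily large share of the gain from customization.

The obstacle is specific to improvement feedback. In an otherwise plain hotel, giving one room style $h$ has utility $\theta_h(\delta-222)$. Asking the user to rank these unattractive options would reveal her preferred style. Asking her to improve the room does not, because she can always answer that it should be plain.

## Conclusion

We determined the worst-case price of part-wise improvement feedback in bounded-degree problems. It is a constant for each basic part that the user cannot edit in a round, and no choice of parts, contexts or learning rule reduces its order. For Boolean problems without short cycles, the price falls to $\Theta(n/r)$.

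Both results concern information. The degree in Theorem 1 is a very large constant, and the learner in Theorem 2 queries exhaustively. It remains open whether the lower bound can be realized with a small degree, and whether Theorem 2 extends to basic parts with more than two values.

## References

Braziunas, D., and Boutilier, C. 2005. Local utility elicitation in GAI models. In *UAI*.

Cohen-Addad, V., et al. 2025. Combinatorial optimization using comparison oracles. arXiv:2511.15142.

Dinur, I., and Kaufman, T. 2017. High dimensional expanders imply agreement expanders. In *FOCS*.

Dragone, P.; Teso, S.; Kumar, M.; and Passerini, A. 2018. Decomposition strategies for constructive preference elicitation. In *AAAI*. arXiv:1711.08247.

Goetschalckx, R.; Fern, A.; and Tadepalli, P. 2014. Coactive learning for locally optimal problem solving. In *AAAI*.

Gollapudi, S., et al. 2021. Contextual recommendations and low-regret cutting-plane algorithms. In *NeurIPS*.

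Hofbauer, J., and Sorger, G. 1999. Perfect foresight and equilibrium selection in symmetric potential games. *Journal of Economic Theory* 85.

Kaufman, T., and Oppenheim, I. 2019. Simplicial complexes arising from elementary matrix groups and high dimensional expanders. arXiv:1710.05304, version of February 2019. Earlier version in *STOC* 2018.

Kaznatcheev, A.; Cohen, D. A.; and Jeavons, P. G. 2020. Representing fitness landscapes by valued constraints to understand the complexity of local search. *JAIR* 69.

Kim, Y. 1996. Equilibrium selection in $n$-person coordination games. *Games and Economic Behavior* 15.

Morris, S., and Ui, T. 2004. Best response equivalence. *Games and Economic Behavior* 49.

Oyama, D., and Takahashi, S. 2020. Generalized belief operator and robustness in binary-action supermodular games. *Econometrica* 88.

Pearce, J. P., and Tambe, M. 2007. Quality guarantees on $k$-optimal solutions for distributed constraint optimization problems. In *IJCAI*.

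Shivaswamy, P., and Joachims, T. 2015. Coactive learning. *JAIR* 53.

Teso, S.; Passerini, A.; and Viappiani, P. 2016. Constructive preference elicitation by setwise max-margin learning. In *IJCAI*.

Vinyals, M., et al. 2011. Quality guarantees for region optimal DCOP algorithms. In *AAMAS*.

## Supplementary Material

### Proof of Theorem 1(b)

We replace the three-room features by a coloring task. Keep $n=N$ and $\delta=(n-r)/(3n)$. For $t\in\{0,1,2,3\}$ we have
$$c(t)=\bar c(t)+6\cdot\mathbf 1[t=0],\qquad\text{where }\bar c(t)=-6+80t-78\binom t2 .$$
A *coloring* $\chi$ assigns a bit to each pair $(i,\tau)$ with $i\in\tau$. Let $m_\tau(S,\chi)$ count the pairs of rooms in $\tau\setminus S$ whose bits for $\tau$ are equal. Define
$$\widetilde U(S,\chi)=\delta|S|-N\,\mathbb E\big[\bar c(|\tau\cap S|)+6\,m_\tau(S,\chi)\big].$$
The value of basic part $i$ now consists of $x_i\in\{0,1,2\}$ together with its bits in two colorings $\chi^1,\chi^2$. The number of values is bounded. The utility is
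$$\theta_1\widetilde U(S_1(x),\chi^1)+\theta_2\widetilde U(S_2(x),\chi^2).$$
Up to an additive constant, this is a combination of indicator features of arity at most 2, with bounded degree and bounded weights.

Among three bits, two are equal. So $m_\tau(S,\chi)\ge\mathbf 1[\tau\cap S=\varnothing]$, and a suitable $\chi$ achieves equality in all triangles. Thus $\max_\chi\widetilde U(S,\chi)=U(S)$, and (8) holds as before.

Next, for any $\chi$ and any $B\subseteq S$, there is a coloring $\chi'$ that differs from $\chi$ only at rooms of $B$ and satisfies
$$\widetilde U(S\setminus B,\chi')-\widetilde U(S,\chi)\ge U(S\setminus B)-U(S).\tag{9}$$
To build it, remove the rooms of $B$ one at a time. In each triangle containing the removed room, give it the bit opposite to that of some room already outside the set, if there is one. The count $m_\tau$ can increase only when the other two rooms are both outside the set. In that case it increases by at most one, while $\mathbf 1[\tau\cap S=\varnothing]$ increases by exactly one. This proves (9).

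Fix a part $P$ with $|P|\le r$ and a context. Let $\mathcal M_h$ be the family of maximizers of $\widetilde U$ among the pairs $(S,\chi)$ that agree with the context's data for style $h$ outside $P$. By (9), the set $S$ in any such maximizer is stable on $S\cap P$. As in Lemma 3, the sets from $\mathcal M_1$ and $\mathcal M_2$ can meet only within $P$, so Lemma 2 makes them disjoint. The two colorings are chosen independently. The conditional optima are therefore exactly $\mathcal M_1\times\mathcal M_2$, for all positive $\theta$. Rescaling and applying Lemma 1(i) finishes the proof. ∎

### Proof of Theorem 1(c)

Represent each room of the two-style problem by two Boolean basic parts. Read $11$ as style 1, $00$ as style 2, and $01$ or $10$ as plain. Then $n=2N$, the arity is at most 6, and the degree is bounded. Adding a zero-weight feature for each bit gives every basic part a feature of its own, as Dragone et al. require. Set $\delta=(n-r)/(3n)$.

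Fix a part of size at most $r$ and a context. Call a room *free* if both of its bits are in the part. At least $(n-r)/2=3\delta N$ rooms are not free. A room with exactly one fixed bit can be plain or take one particular style. A room with two fixed bits has no choice.

Let $\mathcal M_h$ be the family of maximizers of $U$ among the sets attainable as $S_h$ in this context. Sets $S\in\mathcal M_1$ and $S'\in\mathcal M_2$ can meet only in free rooms, and deleting free rooms keeps a set attainable. So both are stable on their intersection, which is empty by Lemma 2.

Every disjoint pair of attainable sets is realized by a configuration, chosen room by room. The conditional optima are thus the configurations with $(S_1,S_2)\in\mathcal M_1\times\mathcal M_2$, for all positive $\theta$. Inequality (8) holds with $\delta N=(n-r)/6$. Rescaling and applying Lemma 1(i) finishes the proof. ∎

### Proof of Theorem 2

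Let $u$ and $v$ be admissible and $r$-equivalent, and choose a maximizer of each. Freeze the basic parts on which the two maximizers agree. Let $D$ be the set of the others, and restrict all factors to $D$. After renaming values, $\mathbf 1$ maximizes $v$ and $\mathbf 0$ maximizes $u$ on $\{0,1\}^D$. By Lemma 1(ii), it suffices to show that
$$u(\mathbf 0)-u(\mathbf 1)\le k\Delta n/r .$$
Assign each feature to a factor containing its basic parts, so that $u=\sum_Fu_F$ and $v=\sum_Fv_F$.

**Splitting the factors.** Choose numbers $\xi_{F,p}\in(0,1)$, one for each factor $F$ and each $p\in F$, that are linearly independent over $\mathbb Q$. Given $\sigma\in[0,\infty)^D$, let factor $F$ see $p$ switch from 0 to 1 at time $\sigma_p+\xi_{F,p}$. Let $z^F(t)$ be the assignment it sees at time $t$, and put
$$\Psi(\sigma)=\sum_F\int_0^\infty\big(v_F(z^F(t))-v_F(\mathbf 1)\big)\,dt .$$
The set $\bigcup_p[\sigma_p,\sigma_p+1]$ has measure at most $n$. At all other times the factors see a common configuration, so the integrands sum to at most zero. Hence $\Psi$ is bounded above. It is affine on each of the finitely many closed polyhedra obtained by ordering the switching times, so it attains its maximum. Fix a maximizer $\sigma$.

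Divide each factor into *blocks* of members with equal switching times, ordered by time. Let $G$ be the bipartite graph joining each block to its members, with blocks of different factors kept distinct. Its edges correspond one-to-one to the pairs $(F,p)$, that is, to the edges of the restricted factor graph.

The graph $G$ is a forest. Indeed, summing the equalities of switching times around a cycle would cancel every $\sigma_p$ and leave a nontrivial rational relation among the $\xi_{F,p}$.

For a block $B$ of $F$, let $v_B(z_B)$ be the value of $v_F$ when earlier blocks are set to 1, later blocks to 0, and $B$ to $z_B$. Put $\tilde v(z)=\sum_Bv_B(z_B)$, and define $\tilde u$ from $u$ using the same blocks. Telescoping within each factor gives
$$\tilde u(\mathbf 1)-\tilde u(\mathbf 0)=u(\mathbf 1)-u(\mathbf 0).\tag{10}$$
For $Z\subseteq D$, adding a small $\eta>0$ to every $\sigma_p$ with $p\in Z$ changes $\Psi$ by exactly
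$$\eta\,\big(\tilde v(\mathbf 1-\mathbf 1_Z)-\tilde v(\mathbf 1)\big).$$
This cannot be positive, so $\mathbf 1$ maximizes $\tilde v$.

**Cutting the forest.** Root each tree of $G$. While some rooted subtree contains more than $r$ basic parts, take a minimal one. If its root is a basic part, mark the root. If its root is a block, mark the root's at most $k$ children. Then discard the subtree and repeat.

Each step marks at most $k$ basic parts and discards more than $r$. So the marked set $C$ has $|C|\le kn/r$. By minimality, each component of $G-C$ contains at most $r$ basic parts.

**Turning a component into a query.** Let $P\ne\varnothing$ be the set of basic parts in a component of $G-C$. Any two blocks meeting $P$ are joined within that component by a path of at most $2r$ edges. This path maps to a trail in the factor graph, which has two consequences.

- A factor meets $P$ in at most one of its blocks. Otherwise the trail would be closed, and would contain a cycle of length at most $2r$.
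- A basic part outside $P$ belongs to at most one factor that meets $P$. Otherwise two further edges would close the trail, giving a cycle of length at most $2r+2$.

We can therefore define a context without conflict. Suppose $p\notin P$ lies in a factor that meets $P$ in the block $B$. Set $x_p=1$ if $p$ lies in $B$ or in an earlier block of that factor, and $x_p=0$ otherwise. Set the remaining members of $D\setminus P$ arbitrarily.

As functions of $z_P$, the values $v(z_P\circ x_{\overline P})$ and $\tilde v(z_P\circ\mathbf 1_{D\setminus P})$ now differ by a constant. The same holds for $u$ and $\tilde u$. Since $\mathbf 1$ maximizes $\tilde v$ and the basic parts are Boolean, setting all of $P$ to 1 is conditionally optimal for $v$ in this context. By $r$-equivalence it is also conditionally optimal for $u$. In particular,
$$\tilde u(\mathbf 1)-\tilde u(\mathbf 1-\mathbf 1_P)\ge0.\tag{11}$$

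**Summing up.** Each block meets at most one of the sets $P$. Summing (11) over the components therefore gives $\tilde u(\mathbf 1)\ge\tilde u(\mathbf 1_C)$.

Changing one basic part affects one term of $\tilde u$ for each factor containing it, and changes $\tilde u$ by at most $\Delta$ in total. So $\tilde u(\mathbf 1_C)\ge\tilde u(\mathbf 0)-\Delta|C|$. With (10), this gives
$$u(\mathbf 0)-u(\mathbf 1)\le\Delta|C|\le\frac{k\Delta n}{r}.\qquad∎$$
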